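\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bV}{\bar{\mathcal{V}}}

\title{Communication Pays for Itself\\ in Multi-agent Multi-armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-agent Multi-armed Bandit with heterogeneous rewards, clients must communicate to compete with the arm that is best on average over the network. We study this problem when the adversary is adaptive and every transmitted bit costs its sender one unit of reward. With $K$ arms and horizon $T$, we prove that on a fixed graph the regret and the number of bits cannot both be kept below $K^{1/3}T^{2/3}$, up to logarithmic factors, and that this is tight. Their sum, however, can be kept much smaller. On every connected graph of diameter $D$, we construct a policy under which, with high probability, the regret of each client plus the number of bits it sends is $\widetilde O(\sqrt{DKT})$. Whenever stale information is harmful, some client can outperform the best arm by enough to pay for faster communication. For fixed $K$, the bound matches on every graph the lower bound for free communication and an oblivious adversary, up to logarithmic factors. It also holds with no messages at all, when clients only see the arms pulled by their neighbors.
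\end{abstract}

\section{Introduction}

In adversarial Multi-armed Bandit (MAB), a player pulls one of $K$ arms at each of $T$ steps and is compared with the best arm in hindsight. The optimal regret is of order $\sqrt{KT}$ up to logarithmic factors \citep{auer}. The exponent of $T$ typically changes once the player has to pay for the means of learning. Paid observations \citep{seldin}, weakly observable feedback graphs \citep{alon} and switching costs \citep{dekel} all lead to $T^{2/3}$. In each case, $N$ purchases leave a regret of about $T/\sqrt N$, and balancing the two quantities gives the rate.

In multi-agent MAB, $M$ clients on a graph observe their own local rewards but are evaluated on the average reward over all clients. Here the means of learning is communication. \citet{yi} introduce the adversarial version and obtain regret of order $T^{2/3}$. \citet{xu} propose that the rate is $\sqrt T$ on complete graphs, $T^{2/3}$ on connected graphs and $T$ on disconnected graphs, and they draw a parallel with feedback graphs. Recently, \citet{qiu} have obtained regret $\widetilde O(\sqrt{(\rho^{-1/2}+K/M)T})$, where $\rho$ is the spectral gap of a gossip matrix. Their clients exchange $K$ real numbers at every step free of charge, and their adversary is oblivious.

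This leaves open whether the parallel holds when communication has a cost. Such a cost arises naturally from the policy class of \citet{xu}, which is generated by information on the arms pulled by neighbors. If this information is only what the neighbors pull and observe, then news can travel further only through deliberately chosen pulls. An adaptive adversary can punish each such pull.

Earlier work limits the cost by limiting the amount of communication. \citet{kanade} study this trade-off for distributed experts, and \citet{wan} prove a lower bound of order $T/\sqrt N$ for distributed online convex optimization with $N$ communication rounds. Policies that signal through pulls in collision models likewise rely on signaling little \citep{boursier,gan}. We show that in our problem no policy with a bound on its communication can beat the usual balance, and so this approach ends at $T^{2/3}$.

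Our main result is that the balance nevertheless gives the wrong rate. Regret can be negative, and a client with a surplus can spend it on bits. If the reward differences fluctuate like a random walk, then rare synchronization suffices. If they trend more strongly, then the trend is predictable from the observations of some client, which earns a surplus by betting on it. The difficulty is that reward cannot be transferred between clients, that no client observes its own earnings, and that the adversary can end a trend as soon as it is reported. In our policy, a client estimates its earnings through rare random audits. It starts to forward its observations only when it has earned enough to do so until the end of the game. This passes the opportunity to earn to the next client.

Our main contributions are as follows. We prove
\begin{itemize}
\item a lower bound on the regret of a client in terms of the entropy of what it receives, which yields the tight rate $\widetilde\Theta(K^{1/3}T^{2/3})$ when regret and bits are bounded separately;
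\item a high probability bound of $\widetilde O(\sqrt{DKT})$ on regret plus bits, for every client on every connected graph of diameter $D$, against adaptive adversaries;
\item the same bound without messages, so that on a fixed graph the only rates in $T$ are $\sqrt T$ and $T$, up to logarithmic factors.
\end{itemize}

Several ingredients come from other work. The principle that a trader can become rich unless prices move like a random walk is due to \citet{vovk}. We protect earnings by the drawdown rule of \citet{grossman}, and our base learner is a batched form of Exp3.P \citep{auer}. The lower bound uses a martingale of posteriors, in the tradition of \citet{aumann}.

The paper proceeds as follows. We first define the two communication settings. We then prove the lower bounds, present and analyze the policy, and close with what remains open. Routine proofs are given in Appendix.

\section{Problem Formulation}

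There are $M\ge2$ clients on a known, stationary, undirected graph $G=(V,E)$, and $K\ge2$ arms. We write $\deg(v)$ for the degree of client $v$ and $D$ for the diameter, with $D=\infty$ if $G$ is disconnected. Clients have independent private randomness.

At each step $1\le t\le T$, an adversary chooses a reward vector $r_t^m\in[0,1]^K$ for every client $m$. Simultaneously, client $m$ pulls an arm $a_t^m$, and it then observes $r_t^m(a_t^m)$. The adversary is \emph{adaptive}: it knows the policy and all earlier rewards, pulls and messages. It is \emph{oblivious} if it ignores the pulls and messages. The global reward and the regret of client $m$ are
\[
r_t=\frac1M\sum_{m\in V}r_t^m,\qquad
R_T^m=\max_i\sum_{t=1}^T r_t(i)-\sum_{t=1}^T r_t(a_t^m).
\]
We consider two settings.
\begin{itemize}
\item In the \emph{priced setting}, after each step a client may broadcast a string of bits to its neighbors. Clients observe nothing else about one another. We let $N_T^m$ be the total number of bits sent by client $m$.
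\item In the \emph{silent setting}, there are no messages and $N_T^m=0$. After each step, a client sees which arms its neighbors pulled.
\end{itemize}
The \emph{net regret} of client $m$ is $R_T^m+N_T^m$. We require a guarantee for each client, so one client's surplus never offsets another's deficit.

We use $c$ and $C$ for positive universal constants, and $\widetilde O,\widetilde\Theta$ hide powers of $\ln(MKT)$. Entropy is measured in nats. We denote the unit vectors by $\mathbf e_i$ and the coordinatewise product by $\circ$. For a distribution $p$ on the arms, $\Cov_p(X,Y)=\ip p{X\circ Y}-\ip pX\ip pY$ and $\Var_p(X)=\Cov_p(X,X)$.

\section{Lower Bound Analyses}

\subsection{Limited communication}

We first show that a client that receives little information has large regret, however the information is encoded and timed.

\begin{theorem}\label{th:entropy}
Fix a policy in either setting and a client $v$. Let $\sigma_t$ be what $v$ receives from its neighbors after step $t$. If the entropy of $(\sigma_1,\dots,\sigma_T)$ is at most $\mathcal I>0$ under every adversary, then there is an adaptive adversary for which
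\[
\E[R_T^v]\ge c\,T\min\{1,\sqrt{K/\mathcal I}\}.
\]
\end{theorem}

\begin{proof}
Let $K'=\lfloor K/2\rfloor$, $n=\min\{T,\lceil4\mathcal I/K'\rceil\}$ and $b=\lfloor T/n\rfloor$. Divide the first $nb$ steps into $n$ batches of length $b$. For batch $j$, draw a fresh uniform vector $\theta_j\in\{-1,1\}^{K'}$. The transcript $H_t$ consists of the pulls of $v$ and everything $v$ sent or received before step $t$, together with the vectors $\theta_j$ of the completed batches. For $t$ in batch $j$, define
\[
\mu_t=\E[\theta_j\mid H_t],\qquad g_t=\theta_j-\mu_t\in[-2,2]^{K'}.
\]
At every client other than $v$, arms $2i-1$ and $2i$ have rewards $\frac12+\frac14g_t(i)$ and $\frac12-\frac14g_t(i)$. All other rewards are $\frac12$. The adversary can compute $\mu_t$, since the law of the game before step $t$ is already defined.

The local rewards of $v$ are constant. Hence its pulls and messages are functions of its own randomness and the preceding transcript. Every other entry of the transcript is a function of the remaining randomness and the preceding transcript. Each value of the transcript therefore defines a product event, and the two sources of randomness stay independent given the transcript. Since $\E[g_t\mid H_t]=0$, we obtain $\E[r_t(a_t^v)]=\frac12$. With $S=\sum_tg_t$ and $(M-1)/M\ge\frac12$, this gives
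\begin{equation}\label{eq:lb}
\E[R_T^v]\ge\tfrac18\E|S(i)|\qquad\text{for every }i\le K'.
\end{equation}

Let $t_j$ be the last step of batch $j$. By the same independence, the entries produced by $v$ add no information about $\theta_j$. The chain rule thus bounds the mutual information $I(\theta_j;H_{t_j})$ by the sum over the batch of the entropies of $\sigma_t$ given $\sigma_1,\dots,\sigma_{t-1}$. The coordinates of $\theta_j$ are independent, so Pinsker's inequality gives
\[
\E\|\mu_{t_j}\|_2^2\le2\sum_iI(\theta_j(i);H_{t_j})\le2I(\theta_j;H_{t_j}).
\]
If $n<T$, then $\sum_j\E\|\mu_{t_j}\|_2^2\le2\mathcal I\le nK'/2$. If $n=T$, then every $\mu_t$ is zero and this sum is again at most $nK'/2$.

For $s\le t$ in batch $j$, we have $\E\ip{g_s}{g_t}=K'-\E\|\mu_t\|_2^2\ge K'-\E\|\mu_{t_j}\|_2^2$. The batch sums of $g_t$ are martingale differences, because $\theta_j$ enters the transcript when batch $j$ ends. Therefore $\E\|S\|_2^2\ge nb^2K'/2$, and some $i$ has $\E[S(i)^2]\ge nb^2/2$.

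The batch sums of this coordinate are bounded by $2b$, so integrating Azuma's inequality yields $\E[S(i)^4]\le256n^2b^4$. By H\"older's inequality,
\[
\E|S(i)|\ge\frac{\E[S(i)^2]^{3/2}}{\E[S(i)^4]^{1/2}}\ge\frac{b\sqrt n}{46}\ge\frac{T}{92\sqrt n}.
\]
The claim follows from \eqref{eq:lb} and $n\le1+12\mathcal I/K$.
\end{proof}

\begin{theorem}\label{th:budget}
Fix a policy on a connected graph and a client $v$.
\begin{enumerate}
\item[(i)] In the priced setting, suppose that $\E[N_T^m]\le N$ for every client and adversary, where $N\ge1$. Then some adversary forces
$\E[R_T^v]\ge c\,T\min\{1,\sqrt{K/(N\deg(v)\ln(MT))}\}$.
\item[(ii)] In the silent setting, some adversary forces
$\E[R_T^v]\ge c\min\{T,\sqrt{KT/(\deg(v)\ln K)}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), list the step, sender and value of each received bit, followed by a stop symbol. This is a prefix code over $2MT+1$ symbols. Theorem~\ref{th:entropy} therefore applies with $\mathcal I=(N\deg(v)+1)\ln(2MT+1)$. For (ii), it applies with $\mathcal I=T\deg(v)\ln K$.
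\end{proof}

\subsection{Free communication}

The next bound is our benchmark. Its arguments are standard, and versions of it appear in \citet{yi} and \citet{qiu}.

\begin{theorem}\label{th:free}
For every graph and every policy, even one with unlimited messages, there are an oblivious adversary and a client $v$ with $\E[R_T^v]\ge c\min\{T,\sqrt{(D+K/M)T}\}$.
\end{theorem}

\begin{proof}[Proof sketch]
Some client is at distance at least $D/2$ from half of the network and thus faces delayed feedback. In addition, all clients together make only $MT$ observations. Appendix contains the details.
\end{proof}

\section{Upper Bound Analyses}

Theorem~\ref{th:budget}(i) suggests that the net regret is at least of order $\min_N(N+T\sqrt{K/N})$. Our main theorem shows otherwise.

\begin{theorem}\label{th:main}
Let $G$ be connected and $0<\delta\le\frac12$. In both the priced and the silent setting there is a policy such that, against every adaptive adversary, with probability at least $1-\delta$,
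\[
\max_{m\in V}\big(R_T^m+N_T^m\big)\le C\sqrt{DKT}\,\ln^{7/2}(MKT/\delta).
\]
\end{theorem}

\subsection{The policy}

\paragraph{Parameters.} Set
\begin{gather*}
L=\lceil10\ln(MKT/\delta)\rceil,\qquad\phi=32KL^3,\qquad\tau=D\phi,\\
\Lambda=128L\phi T,\qquad\bV=7DL^2\Lambda,\qquad\lambda=\sqrt{L\bV}.
\end{gather*}
Here $\phi$ bounds the cost of one exchange of information and $\tau$ bounds its duration. The goal is a net regret of $O(\lambda)$. We assume $\lambda\le T$, since otherwise any policy that sends nothing suffices.

Let $\ell_k=2^k\tau$, and let $h\ge0$ be the least integer with $\ell_h\ge\Lambda/(160\lambda)$. Put
\[
B=\ell_h,\qquad\beta=16L/B,\qquad\eta=L/\lambda.
\]
If $h=0$, then $\lambda T\ge\lambda^2=896L^4BT$. If $h\ge1$, then $B\le\Lambda/(80\lambda)=\lambda/(560DL^3)$. Together with the definitions, this gives
\begin{equation}\label{eq:par}
4BL\le\lambda\le T,\qquad K\beta T\le\phi T/B\le\lambda,\qquad K\beta\le\tfrac12,\qquad h<L,
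\end{equation}
and
\begin{equation}\label{eq:par2}
6400LB^2\bV\le\Lambda^2\qquad\text{if }h\ge1.
\end{equation}

\paragraph{Slots and transmissions.} Divide time into \emph{slots} of $\tau$ steps. Two copies of the procedure below are run, one in the odd slots and one in the even slots. The exchange that a copy requests after a slot takes place during the next slot, so it is complete when that copy resumes. We append steps with zero rewards until both copies have run for the same multiple of $B$ steps, which is at most $T$, and have finished their exchanges. This does not decrease the net regret.

At each step, the running copy gives client $m$ a distribution $x_t^m$, and the client draws its arm from a distribution $q_t^m$. Transmitting a bit $b\in\{1,2\}$ takes $8L$ steps.
\begin{itemize}
\item In the priced setting, the bit is broadcast once, and always $q_t^m=x_t^m$.
\item In the silent setting, $q_t^m=\frac14x_t^m+\frac34\mathbf e_b$ during these steps, and $q_t^m=x_t^m$ otherwise. The neighbors decode by majority.
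\end{itemize}
We analyze the process in which receivers are given the intended bits. It agrees with the actual process until the first decoding error, whose probability we bound in Lemma~\ref{le:good}.

At every step, including those spent transmitting, the client forms the estimate $y_t^m=\xi\,\mathbf e_{a_t^m}$. Here $\xi$ is an unbiased random rounding of $r_t^m(a_t^m)/q_t^m(a_t^m)$ to an adjacent integer. Thus $y_t^m$ has conditional mean $r_t^m$. We write $y_t=\frac1M\sum_my_t^m$ and $Y(I)=\sum_{t\in I}y_t$.

From now on we describe one copy and number its steps consecutively.

\paragraph{Epochs.} A \emph{$k$-block} is an interval $\{j\ell_k+1,\dots,(j+1)\ell_k\}$ with integer $j\ge0$. A \emph{$k$-pair} $(I,J)$ consists of the first and second halves of a $(k+1)$-block. The copy runs in \emph{epochs}. Each epoch is an $s$-block, where the \emph{level} $s$ starts at $h$ and never increases. Throughout epoch $e$, all clients use the base distribution
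\[
p_e=(1-K\beta)\pi_e+\beta\mathbf 1,\qquad
\pi_e(i)\propto\exp\Big(\eta\sum_{e'<e}\Big(Y(e')(i)+\frac{\beta|e'|}{p_{e'}(i)}\Big)\Big).
\]
We also write $p_t$, or simply $p$, for the base distribution in force at step $t$.

\paragraph{Accounts.} Fix a breadth-first spanning tree with root $o$ and height $d\le D$. For each \emph{scale} $0\le k<h$ there are two kinds of accounts.
\begin{itemize}
\item Every client $v\ne o$ holds a \emph{personal account}. Its weight is the fraction of clients in the subtree of $v$.
\item For $0\le j\le d$, the clients of depth $j$ all hold \emph{layer account} $j$. Its weight is $1$.
\end{itemize}
Let $w_\alpha$ be the weight of account $\alpha$. The personal weights of one scale add up to the average depth, so
\begin{equation}\label{eq:weights}
\sum_{\alpha\text{ of scale }k}w_\alpha\le2d+1\le3D.
\end{equation}

An account has a balance $W$ and a record balance $W^*$, both initially $1$. They change only between epochs. The \emph{stake} of the account is
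\[
\kappa=\max\{W-W^*/2,\,0\}/\Lambda.
\]
An account of scale $k$ is \emph{funded} once $W^*\ge4\phi T/\ell_k$. Let $j_k$ be the least $j$ such that layer account $j$ of scale $k$ is not funded, with $j_k=d+1$ if there is none. The level of the next epoch is
\[
s=\min\big(\{h\}\cup\{k:j_k=d+1\}\big).
\]
For each $k<s$, the unfunded personal accounts of scale $k$ and layer account $j_k$ of scale $k$ are \emph{active} in that epoch. No other account is active.

\paragraph{Signals and bets.} Let $(I,J)$ be a $k$-pair of the current epoch, so that $k<s$. After $I$, the clients proceed from the leaves to the root. Each client $m$ adds $\sum_{t\in I}y_t^m$ to the vectors received from its children. It sends the total to its parent if its personal account of scale $k$ is funded, and keeps the total otherwise. The root keeps its total, and the clients of depth less than $j_k$ relay that total down to depth $j_k$.

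In this way, each active account $\alpha$ of scale $k$ is assigned one kept total, which its holders know. Its \emph{signal} $X_\alpha$ is this total divided by $Mw_\alpha$. Each client contributes to exactly one kept total, and hence
\begin{equation}\label{eq:split}
\sum_{\alpha\text{ active of scale }k}w_\alpha X_\alpha=Y(I).
\end{equation}
Moreover, $X_\alpha$ is nonnegative and is coordinatewise at most the average of $\sum_{t\in I}y_t^m$ over the clients of a subtree.

Throughout $J$, every holder of $\alpha$ places the \emph{bet}
\[
\kappa_\alpha\big(p\circ X_\alpha-\ip p{X_\alpha}\,p\big).
\]
The distribution $x_t^m$ is $p$ plus all current bets of client $m$. A bet has coordinate sum zero and adds $\kappa_\alpha\Cov_p(X_\alpha,r_t)$ to $\ip{x_t^m}{r_t}$.

\paragraph{Audits.} After epoch $e$ ends, the root draws a uniformly random step of the epoch and broadcasts it down the tree. For each $k<s$, the $k$-pair $(I_k,J_k)$ containing this step is uniform among the $2^{s-k-1}$ $k$-pairs of the epoch. The integer vectors $MY(e)$ and $MY(J_k)$, $k<s$, are summed up the tree and broadcast down. Each active account of scale $k$ is then updated by
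\[
\widehat P_e=2^{s-k-1}\Cov_p(X,Y(J_k)),\qquad W\leftarrow W+\kappa\widehat P_e,\qquad W^*\leftarrow\max\{W^*,W\},
\]
where $X$ is its signal for the audited pair. The root can compute the updates of all layer accounts, and it includes the new values $j_k$ in its broadcast. Finally, each client tells its parent which of its personal accounts are funded.

\subsection{Regret analysis}

\begin{lemma}\label{le:valid}
Every $x_t^m$ is a distribution, and
\begin{equation}\label{eq:y}
y_t^m(i)\le16/p_t(i)\le B/L,\qquad\ip{p_t}{y_t^m}\le16.
\end{equation}
Each exchange fits in one slot, and in it each client transmits for at most $\phi$ steps.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:y} holds before step $t$. An active account of scale $k$ then has $\ip pX\le16\ell_k$. It is not funded, so $\kappa\le W^*/(2\Lambda)\le1/(64L\ell_k)$. A client holds at most $2L$ accounts, which gives $x_t^m\ge p/2$ and $q_t^m\ge p/8$. Since $\xi\le2/q_t^m(a_t^m)$, \eqref{eq:y} holds at step $t$.

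Every transmitted integer is at most $MT^2<2^L$. A packet of $K$ integers therefore takes $8KL^2$ steps. A slot that does not end an epoch ends the first half of exactly one pair, and each client then sends at most two packets. In an audit, each client sends at most $1+L+2L+1\le4L$ packets. Clients of the same depth transmit simultaneously, so either exchange lasts at most $4LD\cdot8KL^2=\tau$ steps.
\end{proof}

The harm caused by stale information is measured by the following quantities. For $0\le k\le h$, let
\[
\cV_k=\sum_e\sum_I\Var_{p_e}(Y(I)),
\]
where $I$ ranges over the $\min\{k,s\}$-blocks of epoch $e$, and $s$ is the level of that epoch. In particular, $\cV_h=\sum_e\Var_{p_e}(Y(e))$.

For an account of scale $k$ that is active in epoch $e$, let $\kappa_e$ be its stake and define
\[
P_e=\sum_{(I,J)}\Cov_p(X,Y(J)),\qquad Q_e=\sum_{(I,J)}\sum_{t\in J}\Cov_p(X,r_t).
\]
The sums range over the $k$-pairs of the epoch, and $X$ is the signal for the pair. For an inactive account we set $P_e=\widehat P_e=Q_e=0$. The \emph{score} of account $\alpha$ is $P_\alpha=\sum_eP_e$, and its \emph{profit} is $\Gamma_\alpha=\sum_e\kappa_eQ_e$. We denote its final record balance by $W_\alpha^*$.

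The proof rests on two identities:
\begin{align}
\cV_{k+1}&=\cV_k+2\sum_{\alpha\text{ of scale }k}w_\alpha P_\alpha,\label{eq:rec}\\
\sum_t\ip{x_t^m}{r_t}&=\sum_t\ip{p_t}{r_t}+\sum_{\alpha\text{ held by }m}\Gamma_\alpha.\label{eq:profit}
\end{align}
The first follows by expanding $\Var_p(Y(I)+Y(J))$ and using \eqref{eq:split}. The second follows from the definition of the bets.

\begin{lemma}\label{le:good}
With probability at least $1-\delta$, every bit is decoded correctly, and the following statements hold in both copies for all clients $m$ and arms $i$.
\begin{enumerate}
\item[(a)] $\sum_{t\in I}y_t^m(i)\le3B$ for every $h$-block $I$, and $\cV_0\le54\tau T$.
\item[(b)] $\sum_tr_t(i)\le\sum_t\big(y_t(i)+\beta/p_t(i)\big)+B$.
\item[(c)] Both $\sum_t\ip{p_t}{y_t-r_t}$ and $\sum_t\big(\ip{q_t^m}{r_t}-r_t(a_t^m)\big)$ are at most $23\sqrt{TL}$.
\item[(d)] If $k<h$ and $\cV_k\le\bV$, then every account $\alpha$ of scale $k$ satisfies $|\widehat P_e|\le\Lambda/2$ for all $e$, $W_\alpha^*\le5T$, and
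\[
\sum_e\widehat P_e^2\le\Lambda^2,\qquad\sum_e(P_e-\widehat P_e)\le\Lambda,\qquad\sum_e\kappa_e(\widehat P_e-Q_e)\le W_\alpha^*/4.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
All statements are martingale bounds, proved in Appendix. The main point in (d) is that the audited pair is drawn after the epoch ends. The audit is thus unbiased against any adversary, and its total conditional variance is at most $24B^2\cV_k$.
\end{proof}

We work on this event for the rest of the subsection. The next lemma bounds the regret of the base distributions.

\begin{lemma}\label{le:base}
We have
\[
\max_i\sum_tr_t(i)-\sum_t\ip{p_t}{r_t}\le\frac{\ln K}\eta+4\eta\cV_h+35K\beta T+B+23\sqrt{TL}.
\]
\end{lemma}

\begin{proof}
Let $u_e(i)=\beta|e|/p_e(i)\le B$ and $f_e=Y(e)+u_e$. By Lemma~\ref{le:good}(a) and $\eta\le1/(4B)$, we have $\eta f_e\in[0,1]^K$. Since $\exp(z)\le1+z+z^2$ for $z\le1$,
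\[
\ln\sum_i\pi_e(i)\exp(\eta f_e(i))\le\eta\ip{\pi_e}{f_e}+\eta^2\Var_{\pi_e}(f_e).
\]
The left-hand sides telescope, which yields
\[
\max_i\sum_ef_e(i)\le\frac{\ln K}\eta+\sum_e\big(\ip{\pi_e}{f_e}+\eta\Var_{\pi_e}(f_e)\big).
\]
From $\pi_e\le2p_e$ and \eqref{eq:y} we obtain
\begin{gather*}
\ip{\pi_e}{u_e}\le2K\beta|e|,\qquad\ip{\pi_e-p_e}{Y(e)}\le K\beta\ip{\pi_e}{Y(e)}\le32K\beta|e|,\\
\Var_{\pi_e}(f_e)\le4\Var_{p_e}(Y(e))+2B\ip{\pi_e}{u_e}.
\end{gather*}
Hence $\max_i\sum_ef_e(i)\le\ln K/\eta+\sum_t\ip{p_t}{y_t}+4\eta\cV_h+35K\beta T$. Parts (b) and (c) of Lemma~\ref{le:good} complete the proof.
\end{proof}

Next, we show that an account truly earns a constant fraction of its record balance, and that it is funded before its score can grow large.

\begin{lemma}\label{le:account}
If $k<h$ and $\cV_k\le\bV$, then every account $\alpha$ of scale $k$ satisfies
\[
\Gamma_\alpha\ge W_\alpha^*/4-1\qquad\text{and}\qquad P_\alpha\le L\Lambda.
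\]
\end{lemma}

\begin{proof}
Let $F=W-W^*/2$ and $z_e=\widehat P_e/\Lambda\in[-\frac12,\frac12]$. Initially $F=\frac12$. If $F>0$, the update after epoch $e$ produces the balance $W'=W^*/2+F(1+z_e)$. If $W'\le W^*$, the product $FW^*$ is multiplied by $1+z_e$. If $W'>W^*$, its new value is
\[
(W')^2/2\ge W^*(W'-W^*/2)=FW^*(1+z_e).
\]
In both cases $F$ stays positive.

The final balance $1+\sum_e\kappa_e\widehat P_e$ is therefore at least $W_\alpha^*/2$. The last inequality of Lemma~\ref{le:good}(d) gives the bound on $\Gamma_\alpha$.

The product $FW^*$ starts at $\frac12$ and ends at a value of at most $(W_\alpha^*)^2/2$. Thus $\prod_e(1+z_e)\le(5T)^2$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$ and Lemma~\ref{le:good}(d), we get $\sum_ez_e\le2\ln(5T)+1$. Consequently $P_\alpha\le\Lambda(2\ln(5T)+2)\le L\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show by induction that
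\[
\cV_k\le(1+6kL)D\Lambda\le\bV\qquad\text{for }0\le k\le h.
\]
For $k=0$, Lemma~\ref{le:good}(a) gives $\cV_0\le54D\phi T\le D\Lambda$. If the claim holds for some $k<h$, then Lemma~\ref{le:account} applies at scale $k$. By \eqref{eq:weights} and \eqref{eq:rec}, we get $\cV_{k+1}\le\cV_k+6DL\Lambda$.

It follows that Lemma~\ref{le:account} applies to every account. It also follows, by Lemma~\ref{le:base} and \eqref{eq:par}, that
\begin{equation}\label{eq:basebound}
\max_i\sum_tr_t(i)-\sum_t\ip{p_t}{r_t}=O(\lambda).
\end{equation}

Let $S^m$ be the number of steps that client $m$ spends transmitting for this copy. Audits of epochs of level $h$ contribute at most $\phi T/B\le\lambda$. We charge every other transmission to a funded account held by $m$.
\begin{itemize}
\item Sending a total of scale $k$ to the parent is charged to the personal account of scale $k$. This account is funded by the sending rule.
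\item Relaying the root's total of scale $k$ is charged to the client's layer account of scale $k$. This account is funded because the depth of $m$ is less than $j_k$.
\item The audit of an epoch of level $k<h$ is charged to the same layer account. It is funded because $j_k=d+1$.
\end{itemize}
An account of scale $k$ is charged at most $\phi$ per $k$-block. Its total charge is thus at most $\phi T/\ell_k\le W_\alpha^*/4$ if it is funded, and zero otherwise. By Lemma~\ref{le:account},
\[
S^m\le\lambda+\sum_{\alpha\text{ held by }m}\frac{W_\alpha^*}4\le\lambda+2L+\sum_{\alpha\text{ held by }m}\Gamma_\alpha.
\]
When we combine this with \eqref{eq:profit} and \eqref{eq:basebound}, the profits cancel:
\begin{equation}\label{eq:net}
\max_i\sum_tr_t(i)-\sum_t\ip{x_t^m}{r_t}+S^m=O(\lambda).
\end{equation}

In the priced setting, $q_t^m=x_t^m$, and $N_T^m$ is at most the number of transmitting steps. In the silent setting, $N_T^m=0$, and $\ip{x_t^m-q_t^m}{r_t}$ is at most $1$ in a transmitting step and zero otherwise. In either setting, adding \eqref{eq:net} over the two copies and using Lemma~\ref{le:good}(c) gives $R_T^m+N_T^m=O(\lambda)$. Finally, $\lambda=O(L^{7/2}\sqrt{DKT})$.
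\end{proof}

\subsection{Minimax rates}

We now combine the bounds. Taking the infimum over policies and the supremum over adaptive adversaries, define
\[
R^{\mathrm{net}}=\inf\sup\max_m\E[R_T^m+N_T^m],\qquad
R^{\mathrm{sep}}=\inf\sup\max_m\max\{\E[R_T^m],\E[N_T^m]\}.
\]

\begin{theorem}\label{th:rates}
\begin{enumerate}
\item[(i)] For a fixed connected graph and $K\le T$, the priced setting has
\[
R^{\mathrm{sep}}=\widetilde\Theta(K^{1/3}T^{2/3})\qquad\text{and}\qquad R^{\mathrm{net}}=\widetilde\Theta(\sqrt{KT}).
\]
The second rate also holds in the silent setting.
\item[(ii)] For fixed $K$, uniformly over all graphs, both settings have $R^{\mathrm{net}}=\widetilde\Theta(\min\{T,\sqrt{DT}\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Our policy sends at most one bit per step, so its net regret never exceeds $2T$. The statements on $R^{\mathrm{net}}$ follow from Theorem~\ref{th:free}, Theorem~\ref{th:main} with $\delta=1/(2T)$, and the trivial bound $T$.

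For the lower bound on $R^{\mathrm{sep}}$, consider a policy with worst-case value $U$. Theorem~\ref{th:free} gives $U\ge c$. Applying Theorem~\ref{th:budget}(i) with $N=\max\{1,U\}$ and solving for $U$ gives $U\ge c\,(K/(M\ln(MT)))^{1/3}T^{2/3}$.

For the upper bound, run the policy without accounts. Take $\delta=1/(2T)$, $h=0$, $\tau=B=\max\{D\phi,\lceil K^{2/3}T^{1/3}\rceil\}$ and $\eta=\sqrt{L/(16BT)}$. We may assume $BL\le T$, since otherwise the trivial bound $T$ is at most $\sqrt{BTL}$. Without accounts, Lemmas~\ref{le:valid}--\ref{le:base} use only $\tau\ge D\phi$, $BL\le T$ and $\eta\le1/(4B)$. They give regret $O(\sqrt{BTL}+\phi T/B)$ with at most $2\phi T/B$ bits per client. Both quantities are $\widetilde O(K^{1/3}T^{2/3})$.
\end{proof}

\begin{remark}
A small net regret cannot come from saving on communication. By Theorem~\ref{th:budget}(i), on a fixed graph every priced policy with net regret $\widetilde O(\sqrt{KT})$ must, against some adversary, have a client send $T/\mathrm{polylog}(T)$ bits in expectation. That client recovers this almost linear cost by outperforming the best arm.
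\end{remark}

\begin{remark}
On stars and bounded-degree expanders, Theorems~\ref{th:budget}(ii) and~\ref{th:main} give the silent rate $\widetilde\Theta(\sqrt{KT})$ for $K\le T$ and every $M$. The improvement from $K$ to $K/M$, which \citet{qiu} obtain with free messages and an oblivious adversary, is therefore impossible there.
\end{remark}

\begin{remark}
Theorem~9 of \citet{xu} states a lower bound of order $T^{2/3}$ for certain connected graphs with $M=T^{2/15}$. Its proof uses two arms and measures regret in global rewards, as we do. Theorem~\ref{th:main} gives $\widetilde O(T^{17/30})$ in this case, so the stated bound fails even if clients see nothing of their neighbors but the pulled arms. In the instance used there, arm $1$ never has a smaller mean than arm $2$, so always pulling it incurs no pseudo regret.
\end{remark}

\section{Conclusion}

We have studied multi-agent MAB with costly communication and an adaptive adversary. The rate $T^{2/3}$ is correct when regret and communication are bounded separately. It drops to $\sqrt T$ when each client pays for its bits out of its own rewards, and this covers the setting in which pulls are the only signals. Up to logarithmic factors, the net regret bound is tight in $K$ and $T$ on every fixed connected graph, and in $D$ and $T$ on all graphs for fixed $K$. We have not determined the joint dependence when $D$ and $K$ both grow. On a path in the silent setting, for example, our bounds are $\sqrt{(D+K)T}$ and $\sqrt{DKT}$. The constants and logarithmic factors are not optimized, and the extension to temporal graphs remains open.

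\appendix
\section{Proofs of Results in Sections 3 and 4}

\subsection{Proof of Theorem~\ref{th:free}}

\begin{proof}
Take two clients at distance $D$. Every client is at distance at least $D/2$ from one of them. Hence one of them, say $v$, is at distance at least $b=\min\{T,\lceil D/2\rceil\}$ from a set $A$ of at least $M/2$ clients.

Form $\lfloor T/b\rfloor$ batches of length $b$, with independent uniform signs $\theta_j$. In batch $j$, arms $1$ and $2$ have rewards $(1+\theta_j)/2$ and $(1-\theta_j)/2$ at the clients in $A$. All other rewards are $\frac12$. Information moves at most one edge per step, so the pulls of $v$ in batch $j$ are independent of $\theta_j$. By Khintchine's inequality,
\[
\E[R_T^v]\ge\frac b4\,\E\Big|\sum_j\theta_j\Big|\ge c\sqrt{bT}.
\]

For the other term, we use the following bound from the proof of Theorem~5.1 in \citet{auer}. For every single-player strategy with $n$ pulls, there are $K$ Bernoulli arms on which its pseudo regret is at least $c\min\{n,\sqrt{Kn}\}$. Draw all local rewards independently from such arms. The clients together form one strategy with $MT$ pulls. Since $a_t^m$ is independent of $r_t$, the sum $\sum_m\E[R_T^m]$ is at least the pseudo regret of this strategy. Some client therefore has expected regret at least $c\min\{T,\sqrt{KT/M}\}$. The larger of the two bounds gives the claim.
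\end{proof}

\subsection{Proof of Lemma~\ref{le:good}}

\begin{proof}
All conditional expectations refer to the full history of both copies. When we condition before a pull, the history includes the rewards already chosen for that step.

Let $\zeta_j\le1$ be finitely many martingale differences. Since $\exp(z)\le1+z+z^2$ for $z\le1$, the process $\exp(\sum_j(\zeta_j-\E_{j-1}[\zeta_j^2]))$ is a supermartingale. By Markov's inequality, with probability at least $1-\exp(-L)$,
\begin{equation}\label{eq:F}
\sum_j\zeta_j\le\sum_j\E_{j-1}[\zeta_j^2]+L.
\end{equation}
For adapted variables $0\le U_j\le u$, the choice $\zeta_j=(U_j-\E_{j-1}[U_j])/u$ gives, with the same probability,
\begin{equation}\label{eq:F2}
\sum_jU_j\le2\sum_j\E_{j-1}[U_j]+uL.
\end{equation}
We also use Azuma's inequality: a sum of at most $T$ martingale differences bounded by $u$ in absolute value exceeds $u\sqrt{2TL}$ with probability at most $\exp(-L)$.

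\medskip\noindent\emph{Decoding.} In each of the $8L$ steps used for a bit, the corresponding arm has conditional probability at least $\frac34$. By the Azuma--Hoeffding inequality for variables in $[0,1]$, it fails to obtain a strict majority with probability at most $\exp(-2\cdot8L/16)=\exp(-L)$.

\medskip\noindent\emph{Part (a).} The first statement is \eqref{eq:F2} with $u=B/L$.

Call a moment \emph{regular} if none of the sums in this statement has exceeded $3B$ so far. At a regular moment, let $X$ be an existing signal of scale $k$, or let $X=Y(I)$ for a completed $k$-block within an epoch. By \eqref{eq:y},
\begin{equation}\label{eq:X}
\|X\|_\infty\le3B,\qquad\Var_p(X)\le\|X\|_\infty\ip pX\le48B\ell_k.
\end{equation}

Also by \eqref{eq:y}, the conditional second moment of $y_t(i)$ is at most $16/p_t(i)$. For a slot $I$, write $Y(I)=\sum_{t\in I}r_t+\sum_{t\in I}(y_t-r_t)$. Conditionally on the start of the slot, the expectation of $\Var_p(Y(I))$ is then at most
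\[
\sum_ip(i)\Big(2\tau^2+\frac{32\tau}{p(i)}\Big)=2\tau^2+32K\tau\le3\tau^2.
\]
Apply \eqref{eq:F2} to the variables $\min\{\Var_p(Y(I)),48B\tau\}$. When all moments are regular, the truncation has no effect by \eqref{eq:X}. Thus $\cV_0\le6\tau T+48B\tau L\le54\tau T$.

\medskip\noindent\emph{Parts (b) and (c).} For (b), apply \eqref{eq:F} to $\zeta_t=\frac LB(r_t(i)-y_t(i))$, use the second moment bound above, and recall that $\beta=16L/B$. Part (c) is Azuma's inequality with $u=16$.

\medskip\noindent\emph{Part (d).} Accounts exist only if $h\ge1$, so \eqref{eq:par2} holds. In particular, $B^2\le\Lambda/(6400L)$.

Fix an account $\alpha$ of scale $k$. We multiply each increment below by the indicator that the moment just before the relevant pull or audit is regular. These indicators are predictable, and they all equal $1$ on the event in (a).

An epoch contains $n\le B/(2\ell_k)$ $k$-pairs. Conditionally on the history before the audit, $\widehat P_e$ has mean $P_e$. By the Cauchy--Schwarz inequality and \eqref{eq:X}, we have $|\widehat P_e|\le24B^2\le\Lambda/2$. Likewise, when the account is active, the conditional second moment of $\widehat P_e$ is
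\[
n\sum_{(I,J)}\Cov_p(X,Y(J))^2\le24B^2\sum_{(I,J)}\Var_p(Y(J)).
\]
These second moments add up to at most $24B^2\cV_k$.

Let $\omega_e\in[-1,1]$ be weights known at the start of each epoch. Apply \eqref{eq:F2} to $\widehat P_e^2$, and apply \eqref{eq:F} to $\zeta_e=16L\omega_e(\widehat P_e-P_e)/\Lambda$, which is at most $768LB^2/\Lambda\le1$. We obtain
\[
\sum_e\widehat P_e^2\le48B^2\cV_k+576B^4L,\qquad
\sum_e\omega_e(\widehat P_e-P_e)\le\frac{384LB^2\cV_k}\Lambda+\frac\Lambda{16}.
\]
These two bounds require no assumption on $\cV_k$. On outcomes with $\cV_k\le\bV$, \eqref{eq:par2} turns them into
\begin{equation}\label{eq:audit}
\sum_e\widehat P_e^2\le\Lambda^2,\qquad\sum_e\omega_e(\widehat P_e-P_e)\le\Lambda/8.
\end{equation}
The choice $\omega_e=-1$ gives $\sum_e(P_e-\widehat P_e)\le\Lambda$.

Next, $\sum_e\omega_e(P_e-Q_e)$ is a sum of at most $T$ martingale differences $\omega_e\Cov_p(X,y_t-r_t)$, because $X$ is determined before $J$ begins. Each has absolute value at most $3B\ip p{y_t+r_t}\le51B$. Azuma's inequality and $\Lambda\ge128T$ yield
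\begin{equation}\label{eq:noise}
\sum_e\omega_e(P_e-Q_e)\le51B\sqrt{2TL}\le\Lambda/8.
\end{equation}

An active account has $W^*<4\phi T/\ell_k\le4T$, and one update adds at most $\kappa\Lambda/2\le W^*/4$ to its balance. Hence $1\le W_\alpha^*\le5T$. We require \eqref{eq:audit} and \eqref{eq:noise} for each of the weight sequences
\[
\omega_e=\min\{1,2^{-\nu}\Lambda\kappa_e\},\qquad\nu=0,1,\dots,L.
\]
For $\nu=\lfloor\log_2W_\alpha^*\rfloor$, we have $\Lambda\kappa_e\le W_\alpha^*/2\le2^\nu$ in every epoch, so the weights are not truncated. Adding the two inequalities for this $\nu$ gives
\[
\sum_e\kappa_e(\widehat P_e-Q_e)\le2^\nu/4\le W_\alpha^*/4.
\]

\medskip\noindent\emph{Union bound.} Each copy has at most $2ML$ accounts, and the extended game has at most $3T$ steps. We have therefore used fewer than $100MKTL^2$ events, each failing with probability at most $\exp(-L)$. Since $MKT/\delta\ge8$ and
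\[
L^2\exp(-L)\le\exp(-L/2)\le(\delta/(MKT))^5,
\]
the total failure probability is at most $\delta$.
\end{proof}

\end{document}
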